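# On the Exactness of Trace Minimization for All Constant Terms of a Linear Matrix Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask for which linear maps $M$ every trace minimizer of the set $\{X\succeq0: Q+M(X)\succeq0\}$ has minimal rank, whatever the symmetric matrix $Q$. Suppose that $X$ has order $n\ge3$ and that the minimal rank equals $n$ for at least one $Q$. We prove that this happens if and only if $M(X)=TXT'-(\operatorname{tr}X)C$ with $C\succeq0$, and that the trace minimizer then minimizes each eigenvalue. The inequality may have any size. The characterization fails for $n=2$. It follows that no weighted trace works for all $Q$ in a stable Stein or Lyapunov inequality of order $n\ge3$, unless the system matrix is scalar. We also extend the characterization to a class of coupled inequalities that contains the nonsingular M-matrices.**

***Index Terms*—Least element theory, linear matrix inequalities, linear preservers, rank minimization, Z matrices.**

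## I. Introduction

Replacing the rank of a positive semidefinite matrix by its trace is the matrix counterpart of replacing the support size of a nonnegative vector by the sum of its entries. For vectors, there is a classical situation in which the replacement loses nothing. If $H$ is a Z matrix, that is, a square matrix with nonpositive off-diagonal entries, then the set
$$\{x\ge0: q+Hx\ge0\}$$
has a componentwise least element for *every* $q$ that makes it nonempty. This property characterizes Z matrices [14]; see also [4]. The least element minimizes both the sum and the support.

The corresponding matrix problem, called MIN-RANK in [10], is to minimize the rank over
$$\Gamma(Q):=\{X\succeq0: Q+M(X)\succeq0\}, \tag{1}$$
where $M$ is a linear map from symmetric $n\times n$ to symmetric $m\times m$ matrices. Mesbahi and Papavassilopoulos [10] proved that minimizing the trace solves this problem when $M$ is of *type $\mathcal Z$*,
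$$M(X)=X-\sum_i A_iXA_i', \tag{2}$$
and $Q\preceq0$. Parrilo and Khatri [11] extended their result to cone-invariant inequalities, and Luo, Tao, and Xiu [9] treated Lyapunov equations over symmetric cones. These works give sufficient conditions. The restricted isometry and null space conditions of [12] and [13] address a different question, the recovery of matrices of a given low rank from linear equations.

The sign condition on $Q$ has no counterpart for vectors, but it cannot simply be dropped. Take $M(X)=X-AXA'$ with
$$A=\begin{pmatrix}0&0&0\\0&0&0\\1&1&0\end{pmatrix},\qquad Q=\operatorname{diag}(-1,\,1,\,1/4).$$
The matrix $xx'$ with $x=(5/4,-3/4,0)'$ is feasible. Any feasible $xx'$ satisfies $(x_1+x_2)^2\le1/4$ and $x_1^2-x_2^2\ge1$, so its trace is at least $2$. Since $\operatorname{diag}(1,0,3/4)$ is also feasible, no trace minimizer has minimal rank.

Which maps, then, behave as Z matrices do? That is, for which $M$ does trace minimization solve MIN-RANK for every $Q$? And when it does, is there always some kind of least element behind its success?

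We answer both questions for $n\ge3$ and arbitrary $m$, assuming only that the minimal rank is $n$ for some $Q$. This assumption holds, for example, for every map (2) in which $X\mapsto\sum_iA_iXA_i'$ has spectral radius less than one. Under it, the maps in question are precisely
$$M(X)=TXT'-(\operatorname{tr}X)\,C,\qquad C\succeq0, \tag{3}$$
and their feasible sets always contain a matrix whose eigenvalues are all least. To our knowledge, no such characterization has been given before.

Two ingredients have precedents. The case $C=0$ of the sufficiency is elementary, and closed-form solutions of related problems appear in [15] and [16]. The end of our necessity proof for $m=n$ is a Wigner-type argument, of the kind used to classify maps that preserve commutativity [2], [3]. The main new step shows that a statement about ranks alone forces such a preservation property.

Section II proves sufficiency (Section II-A) and necessity (Sections II-B and II-C), and then examines sharpness (Section II-D). Section III treats Stein, Lyapunov, and coupled inequalities. Some remarks close the paper.

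We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{tr}AB$. A prime denotes the transpose, also for complex vectors, and $M^*$ is the adjoint of $M$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order. Finally, $x\circ y:=xy'+yx'$, and all projectors are orthogonal.

## II. Exact Maps for the MIN-RANK Problem

Let $M:\mathbb S^n\to\mathbb S^m$ be linear. The trace attains its minimum on every nonempty $\Gamma(Q)$, because its sublevel sets there are compact.

*Definition II.1:* The map $M$ is *exact* if, for every $Q\in\mathbb S^m$, every trace minimizer of $\Gamma(Q)$ has minimal rank in $\Gamma(Q)$.

*Definition II.2:* The map $M$ is *order reflecting* if $M(H)\succeq0$ implies $H\succeq0$.

A map is order reflecting if and only if some instance has minimal rank $n$. Indeed, if $M$ is order reflecting, then every element of $\Gamma(-M(I))$ dominates $I$. Conversely, suppose that $M(H)\succeq0$ and $H\not\succeq0$. For any $X\in\Gamma(Q)$, the ray $X+sH$, $s\ge0$, then contains a singular element of $\Gamma(Q)$.

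A weighted trace $W\bullet X$ with $W\succ0$ becomes the trace in the variable $W^{1/2}XW^{1/2}$. It is therefore enough to study the trace.

### A. When Does $\Gamma(Q)$ Have Least Eigenvalues?

A least element in the Löwner order is too much to ask for. By Kadison's anti-lattice theorem [7], there is none when $M$ is the identity and $Q$ is indefinite. We use a weaker notion, which appears as an intermediate inequality in [10, eq. (28)].

*Definition II.3:* An element $Z$ of a set $\Gamma\subseteq\mathbb S^n$ is *spectrally least* if $\lambda(Z)\le\lambda(X)$ componentwise for all $X\in\Gamma$.

If $\Gamma(Q)$ has such an element $Z$, then every trace minimizer has the same eigenvalues as $Z$, and hence has minimal rank.

*Definition II.4:* The map $M$ is of *trace type* if it has the form (3) for some real $m\times n$ matrix $T$.

*Lemma II.1:* If $M$ is of trace type, then every nonempty $\Gamma(Q)$ has a spectrally least element.

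*Proof:* First let $C=0$. After an orthogonal change of $X$ and a congruence of the constraint, the constraint reads
$$\begin{pmatrix}Q_{11}+X_{11}&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix}\succeq0,$$
where $X_{11}$ is the leading block of order $k=\operatorname{rank}T$. As the constraint is feasible, it is equivalent to $X_{11}\succeq F:=Q_{12}Q_{22}^\dagger Q_{21}-Q_{11}$, where $\dagger$ denotes the pseudoinverse. Interlacing and monotonicity of eigenvalues [6] give
$$\lambda_i(X)\ge\lambda_i(X_{11})\ge\max\{\lambda_i(F),0\}\qquad(i\le k).$$
Thus the positive part of $F$, padded with zeros, is spectrally least.

For general $C\succeq0$, let $t$ be the minimal trace on $\Gamma(Q)$. The set
$$\{X\succeq0: Q-tC+TXT'\succeq0\}$$
contains $\Gamma(Q)$ and, by the first case, has a spectrally least element $Z$. Then $\operatorname{tr}Z\le t$, which implies $Z\in\Gamma(Q)$. □

### B. What Does Exactness Force?

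Call $Y\in\mathbb S^m$ a *multiplier* if $Y\succeq0$ and $M^*(Y)\preceq I$, and put $G(Y):=\ker(I-M^*(Y))$. For every multiplier $Y$ and every $X\in\Gamma(Q)$,
$$\operatorname{tr}X+Y\bullet Q=(I-M^*(Y))\bullet X+Y\bullet(Q+M(X))\ge0. \tag{4}$$

*Definition II.5:* The map $M$ has the *comparison property* if $\operatorname{rank}X_1\ge\operatorname{rank}X_0$ whenever $X_0,X_1\succeq0$ and there is a multiplier $Y$ such that $\operatorname{range}X_0\subseteq G(Y)$ and $M(X_1-X_0)$ is positive definite on $\operatorname{range}Y$.

For a matrix $V$ of full column rank, write $M_V(X):=V'M(X)V$.

*Lemma II.2:* An exact map has the comparison property. If $M$ has this property, so does every $M_V$.

*Proof:* Let $X_0,X_1,Y$ be as in the definition, let $P$ be the projector onto $\ker Y$, and set
$$Q=\tau P-M(X_0). \tag{5}$$
For large $\tau$ we have $Q+M(X_1)\succ0$, so $X_1$ is feasible. The matrix $X_0$ is feasible and gives equality in (4), so it minimizes the trace. Exactness now gives the rank inequality. The second assertion follows from $M_V^*(Y)=M^*(VYV')$. □

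*Lemma II.3:* Let $M$ have the comparison property, let $Y$ be a multiplier, and let $g\in G(Y)$ be nonzero. Then there is a nonzero $N\succeq0$ with $\operatorname{range}N\subseteq\operatorname{range}Y$ such that
$$M^*(N)x=0\qquad\text{for all }x\in G(Y)\cap g^\perp.$$

*Proof:* Let $\Pi$ be the projector onto $G(Y)\cap g^\perp$. Suppose that, for some square matrix $L$,
$$M(L\Pi+\Pi L'-gg') \tag{6}$$
is positive definite on $\operatorname{range}Y$. Put
$$X_0=\Pi+t\,gg',\qquad X_1=(I+tL)\Pi(I+tL)'. \tag{7}$$
Then $M(X_1-X_0)$ equals $t$ times (6), up to $O(t^2)$, while $\operatorname{rank}X_1<\operatorname{rank}X_0$. For small $t>0$ this contradicts the comparison property.

Hence the affine family (6), compressed to $\operatorname{range}Y$, misses the positive definite cone. Separation gives a nonzero $N\succeq0$, supported on $\operatorname{range}Y$, whose inner product with (6) is bounded above as $L$ varies. This forces $M^*(N)\Pi=0$. □

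Both proofs apply without change when $X$ and $Q$ are restricted to be block diagonal and $g$ is supported in one block. In that case $Y$, $N$, and $L$ are block diagonal as well.

We can now settle the case $m=n$.

*Lemma II.4:* Let $n\ge3$, and let $M:\mathbb S^n\to\mathbb S^n$ be order reflecting and have the comparison property. Then
$$M(X)=T\big(X-(\operatorname{tr}X)B\big)T'$$
with $T$ invertible, $B\succeq0$, and $\operatorname{tr}B<1$.

*Proof:* An order reflecting map is injective. Thus $M^{-1}$ exists, and both it and $\Theta:=(M^*)^{-1}$ preserve positive semidefiniteness. Moreover $\Theta(I)\succ0$, since $\Theta(I)\bullet D=\operatorname{tr}M^{-1}(D)>0$ for nonzero $D\succeq0$. Replacing $M$ by $M_V$ with $V=\Theta(I)^{1/2}$, we may assume that
$$\Theta(I)=I,\qquad\text{equivalently,}\qquad\operatorname{tr}M(X)=\operatorname{tr}X. \tag{8}$$

For $z\ne0$, let $\mu=\mu(z)>0$ be the largest eigenvalue of $\Theta(zz')$, and let $P=P(z)$ be the projector onto its eigenspace. The matrix
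$$Y=I-\Theta(zz')/\mu \tag{9}$$
is a multiplier with $G(Y)=z^\perp$ and $\ker Y=\operatorname{range}P$. Apply Lemma II.3. The resulting matrix $M^*(N)$ is supported on the plane spanned by $z$ and $g$, and $NP=0$. Hence, for every nonzero $g\perp z$, there is $(\alpha,\beta,\gamma)\ne0$ with
$$\Theta(\alpha\,gg'+\beta\,z\circ g+\gamma\,zz')\,P=0. \tag{10}$$
From here on, the comparison property enters only through (10), and only for a dense set of $z$.

*Step 1: The top eigenspace is not locally constant.* Define
$$b_z(W):=(I-P)\Theta(W)P,$$
so that $b_z(I)=b_z(zz')=0$. The rank of $P(z)$ is upper semicontinuous. It is therefore locally constant on an open dense set, on which $\mu$ and $P$ are smooth [8]. Differentiate $(\Theta(zz')-\mu I)P=0$ there in a direction $h$, and multiply on the left by $P$ and by $I-P$. This gives
$$P\,\Theta(z\circ h)P=\dot\mu P,\qquad b_z(z\circ h)=(\mu I-\Theta(zz'))\dot P. \tag{11}$$

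Suppose that $b_z(z\circ h)=0$ for all $h$ and all $z$ in a ball contained in this set. Then $\dot P=P\dot P$. Since $\dot P$ is symmetric and $P^2=P$, it follows that $\dot P=P\dot PP=0$. So $P$ is constant on the ball, and each $\Theta(zz')$ acts as a scalar on its range. These matrices span $\mathbb S^n$, which is a contradiction. Consequently, the linear map $g\mapsto b_z(z\circ g)$ is nonzero on $z^\perp$ for an open dense set of $z$.

*Step 2: Eigenvectors are preserved.* Fix a unit vector $z$ in this set for which (10) holds, and write $b=b_z$. Let $g\perp z$ satisfy $b(z\circ g)\ne0$. Then $\alpha\ne0$ in (10), for otherwise $\beta=0$ and then $\gamma\mu P=0$. Hence
$$\Theta(gg')P\in\operatorname{span}\{\Theta(z\circ g)P,\;P\}. \tag{12}$$

These matrices $gg'$, together with all $z\circ h$, span $\mathbb S^n$. By (11) and (12), $P\Theta(W)P$ is therefore a multiple of $P$ for every $W$. Since $\Theta$ is onto, $P=ee'$ for a unit vector $e$.

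The range of $b$ is now $\{ye':y\perp e\}$, which has dimension $n-1$. By (12), it is spanned by the matrices $b(z\circ g)$ with $g\perp z$. Thus $g\mapsto b(z\circ g)$ is injective on $z^\perp$. In particular, (12) holds for every unit $g\perp z$, and
$$b(gg')=c(g)\,b(z\circ g)$$
for some scalar $c(g)$. If $g_1,\dots,g_{n-1}$ is any orthonormal basis of $z^\perp$, then
$$0=b(I-zz')=\sum_i b(g_ig_i')=b\Big(z\circ\sum_i c(g_i)g_i\Big).$$
Injectivity gives $c(g_i)=0$ for all $i$. Hence $b(gg')=0$ for every $g\perp z$.

Let $\mathcal E_z$ be the space of symmetric matrices having $z$ as an eigenvector. It is spanned by $zz'$ and the $gg'$ with $g\perp z$. We have shown that $\Theta(\mathcal E_z)\subseteq\mathcal E_e$, and the dimensions agree, so
$$\Theta(\mathcal E_z)=\mathcal E_e. \tag{13}$$
By density and compactness of the sphere, every unit $z$ admits a unit top eigenvector $e=e(z)$ of $\Theta(zz')$ satisfying (13).

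*Step 3: Identification of $\Theta$.* Taking orthogonal complements in (13) gives
$$M(z\circ z^\perp)=e\circ e^\perp.$$
View $x\circ y$ as a product of two linear forms. Since $n\ge3$, the only linear factor common to all elements of $e\circ e^\perp$ is $e$. The lines through $z$ and $e(z)$ thus determine each other. This correspondence of lines has a closed graph, so it is continuous.

If $z_1\perp z_2$, the nonzero matrix $M(z_1\circ z_2)$ is divisible by both $e(z_1)$ and $e(z_2)$, which are not parallel. It is therefore a multiple of $e(z_1)\circ e(z_2)$. Its trace is zero, so $e(z_1)\perp e(z_2)$. Hence $e(\cdot)$ carries orthonormal bases to orthonormal bases.

Fix $z$. For every unit $g\perp z$ we have $zz'\in\mathcal E_g$, so $e(g)$ is an eigenvector of $\Theta(zz')$. Its eigenvalue takes finitely many values and is continuous on the connected unit sphere of $z^\perp$. It is therefore a constant $\nu(z)\ge0$, and
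$$\Theta(zz')=a(z)\,e(z)e(z)'+\nu(z)I,\qquad a(z)\ge0.$$
Summing over an orthonormal basis and using (8) shows that $a(\cdot)$ takes equal values at orthogonal vectors. Any two vectors have a common orthogonal vector, so $a$ is constant. It is positive because $\Theta$ is injective. Taking traces shows that $\nu(z)=z'Bz$ for a matrix $B\succeq0$, and (8) gives $\operatorname{tr}B=1-a$.

The linear map $\Lambda(W):=(\Theta(W)-(B\bullet W)I)/a$ sends $zz'$ to $e(z)e(z)'$. It preserves eigenvalues, and hence inner products. Write its values in the basis obtained by applying $e(\cdot)$ to the standard basis. Then $e(z)_i^2=z_i^2$, so the quadratic form $\Lambda(zz')_{ij}$ has square $z_i^2z_j^2$. It must equal $\epsilon_{ij}z_iz_j$ for a fixed sign $\epsilon_{ij}$. Evaluating at $(1,\dots,1)'$ shows that $(\epsilon_{ij})$ is positive semidefinite of rank one, so $\epsilon_{ij}=\epsilon_i\epsilon_j$.

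Thus $\Theta(W)=a\,OWO'+(B\bullet W)I$ for an orthogonal matrix $O$. Taking adjoints and using (8), we obtain
$$M(X)=a^{-1}O\big(X-(\operatorname{tr}X)B\big)O'.$$
Undoing the normalization completes the proof. □

### C. Inequalities of Arbitrary Size

We now state the main result.

*Theorem II.5:* Let $n\ge3$, and let $M:\mathbb S^n\to\mathbb S^m$ be order reflecting. The following are equivalent.

1. $M$ is exact.
2. Every nonempty $\Gamma(Q)$ has a spectrally least element.
3. $M$ is of trace type.

*Proof:* Section II-A gives 3) ⇒ 2) ⇒ 1). Assume 1). We shall apply Lemma II.4 to an open family of compressions $M_V$ and then recover $M$ from them.

*Step 1: Square compressions.* Call an $m\times k$ matrix $V$ *admissible* if $M_V$ maps onto $\mathbb S^k$ and $M_V^*(Y)=I$ for some $Y\succ0$.

Admissible matrices exist. The closure of the convex cone $\{M^*(Y):Y\succeq0\}$ is dual to $\{H:M(H)\succeq0\}$, so it contains every positive semidefinite matrix. The cone itself therefore contains $I$. Choose $Y_0\succeq0$ of least rank with $M^*(Y_0)=I$, and write $Y_0=V_0V_0'$ with $V_0$ of full column rank. If $M_{V_0}^*(N)=0$ for some $N\ne0$, then $V_0(I+sN)V_0'$ would be a solution of smaller rank for a suitable real $s$. So $M_{V_0}^*$ is injective, and $V_0$ is admissible.

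For every admissible $V$, the map $M_V$ is order reflecting. Otherwise, by surjectivity and a small perturbation, there would be $H\not\succeq0$ with $M_V(H)\succ0$. Choose $s>0$ so that $X_1=I+sH$ is positive semidefinite and singular. Together with $X_0=I$, this violates the comparison property of $M_V$.

In particular $M_V$ is bijective, so $k=n$. Admissibility now means that $M_V$ is invertible and $(M_V^*)^{-1}(I)\succ0$, which is an open condition on $V$. Lemma II.4 applies to all these maps. After multiplying $V_0$ on the right by an invertible matrix, we have
$$M_{V_0}(X)=X-(\operatorname{tr}X)B_0,\qquad B_0\succeq0,\quad\operatorname{tr}B_0<1. \tag{14}$$

*Step 2: The form of $M$.* Extend $M$ complex linearly, and let $q(x)=x'x$. This polynomial is irreducible because $n\ge3$.

Let $x\in\mathbb C^n$ be nonzero with $q(x)=0$. By Lemma II.4, $V'M(xx')V$ has rank at most one for all admissible $V$. Its $2\times2$ minors are polynomials in $V$, so the same holds for all complex $V$. Hence $M(xx')=yy'$ for some vector $y$. By (14), we may choose the sign of $y$ so that $V_0'y=x$.

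Let $p_j(x)$ be the $j$th column of $M(xx')V_0$, a vector of real quadratic forms. On the quadric $q=0$ we have $p_j=x_jy$. Therefore
$$x_2p_1-x_1p_2=q\,\ell$$
for a vector $\ell$ of real linear forms. Setting $x_1=x_2=0$ shows that $\ell=x_1c_1+x_2c_2$ for constant vectors $c_1,c_2$. Then
$$x_2(p_1-qc_2)=x_1(p_2+qc_1),$$
so $p_1-qc_2=x_1Tx$ for a real $m\times n$ matrix $T$.

Thus $y=Tx$ on the dense part of the quadric where $x_1\ne0$. Every entry of $M(xx')-Txx'T'$ is consequently a constant multiple of $q$. This gives
$$M(X)=TXT'-(\operatorname{tr}X)C$$
for some $C\in\mathbb S^m$. Since the quadric spans $\mathbb C^n$, we also have $V_0'T=I$, and hence $V_0'CV_0=B_0$.

*Step 3: The sign of $C$.* Suppose that $v'Cv<0$. After perturbing and scaling $v$, we may assume that $u=T'v$ is a unit vector. Put
$$V=V_0(I-uu')+vu',\qquad B=V'CV.$$
Then $V'T=I$, so $M_V(X)=X-(\operatorname{tr}X)B$. Moreover,
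$$u'Bu=v'Cv<0,\qquad\operatorname{tr}B=\operatorname{tr}B_0-u'B_0u+v'Cv<1.$$
It follows that $M_V^*(I)=(1-\operatorname{tr}B)I$ and
$$M_V^{-1}(D)=D+\frac{\operatorname{tr}D}{1-\operatorname{tr}B}\,B.$$
So $V$ is admissible, and $M_V$ is order reflecting by Step 1. But $u'M_V^{-1}(ww')u<0$ for any nonzero $w\perp u$, a contradiction. Hence $C\succeq0$. □

### D. How Sharp Is the Characterization?

When $m=n$, failure of exactness is never confined to exceptional constant terms. Recall that $M$ is a *Z-transformation* [5] if $v'M^*(Y)v\le0$ whenever $Y\succeq0$ and $Yv=0$. Every map (2) has this property.

*Proposition II.6:* Let $n\ge3$, and let $M:\mathbb S^n\to\mathbb S^n$ be order reflecting but not of trace type. Then there is a nonempty open set of $Q$ for which some trace minimizer does not have minimal rank. If $M$ is a Z-transformation, the set can be chosen so that the minimizer is unique.

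*Proof:* Normalize $M$ as in (8). By the proof of Lemma II.4, there is a nonempty open set of lines $\mathbb Rz$ for each of which (10) has no nonzero solution for some nonzero $g\perp z$.

For such a $z$, apply the separation argument of Lemma II.3 to the multiplier (9). No separating matrix $N$ exists, so some matrix (6) is positive definite on $\operatorname{range}Y$. Formulas (7) and (5) then give $Q=\tau P(z)-M(X_0)$, where $X_0$ is a trace minimizer with kernel $\mathbb Rz$. They also give $X_1\succeq0$ of rank at most $n-2$ with $Q+M(X_1)\succ0$.

These properties persist when $\tau$ and $X_0$ are perturbed subject to $X_0z=0$. The resulting family of matrices $Q$ has dimension $n(n-1)/2+1$, because $M$ is injective and
$$\Theta(zz')\bullet P(z)>0=\Theta(zz')\bullet M(X_0).$$
By (4), the common kernel of all trace minimizers for such a $Q$ is $\mathbb Rz$.

Consider the semialgebraic set of those $Q$ for which some minimizer has nonminimal rank and the common kernel of the minimizers is a line. The map sending $Q$ to this line is semialgebraic. Over a set of dimension $n-1$, its fibers have dimension at least $n(n-1)/2+1$. The set therefore has dimension $n(n+1)/2$, and so has an interior point [1].

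If the original map is a Z-transformation, the kernel of any multiplier $Y$ meets $G(Y)$ trivially. When $G(Y)=z^\perp$, that kernel has dimension at most one. The normalization does not change this dimension, so $P(z)$ has rank one. For the matrices $Q$ above, (4) makes the slack $Q+M(X)$ of any minimizer a multiple of $P(z)$, and (8) fixes the multiple. The minimizer is thus unique, and uniqueness can be added to the definition of the semialgebraic set. □

The hypothesis $n\ge3$ is essential.

*Proposition II.7:* If $M:\mathbb S^2\to\mathbb S^2$ is order reflecting, then every nonempty $\Gamma(Q)$ has a spectrally least element.

*Proof:* A large multiple of $M^{-1}(I)\succeq0$ satisfies $Q+M(X)\succ0$. By duality, a trace minimizer $\tilde X$ therefore gives equality in (4) for some multiplier $Y$. We may assume $\tilde X\ne0$. If $Y\succ0$, then $Q=-M(\tilde X)$, and every feasible matrix dominates $\tilde X$.

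Suppose that $Y$ is singular. The map $(M^*)^{-1}$ preserves positive definiteness, so $M^*(Y)$ has a nonpositive eigenvalue. It also acts as the identity on the range of $\tilde X$. Hence $\tilde X=t\,uu'$ for a unit vector $u$, and $M^*(Y)\preceq uu'$. Every feasible $X$ satisfies
$$\lambda_1(X)\ge u'Xu\ge M^*(Y)\bullet X\ge-Y\bullet Q=t.$$
Thus $\tilde X$ is spectrally least. □

The order reflecting maps on $\mathbb S^2$ form a set of dimension nine, while those of trace type depend on at most seven parameters.

Finally, Theorem II.5 becomes false if "every trace minimizer" is replaced by "some trace minimizer" in Definition II.1. Consider
$$M(X)=\frac{\operatorname{tr}X}{n-1}\,I-X.$$
Its inverse is $D\mapsto(\operatorname{tr}D)I-D$, so it is order reflecting. It negates traceless matrices, so for $n\ge3$ the law of inertia shows that it is not of trace type.

Put $D(t)=Q+tI/(n-1)$, and let $t_0$ be the minimal trace, so that $D(t_0)\succeq0$. Suppose that a feasible matrix has rank $r\le n-1$ and trace $t$. Then the $r$ largest eigenvalues of $D(t)$ sum to at least $t$, and those of $D(t_0)$ sum to at least $t_0$. Scaling the rank-$r$ spectral truncation of $D(t_0)$ down to trace $t_0$ gives a trace minimizer of rank at most $r$.

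## III. Stein, Lyapunov, and Coupled Inequalities

The first application shows that the example in the Introduction is typical, and that no choice of weight repairs it.

*Corollary III.1:* Let $n\ge3$. Let $M(X)=X-AXA'$ with $A$ Schur stable, or $M(X)=-AX-XA'$ with $A$ Hurwitz. Suppose that $A$ is not a multiple of $I$. Then, for every $W\succ0$, there is a nonempty open set of $Q$ for which $W\bullet X$ has a unique minimizer on $\Gamma(Q)$ and this minimizer does not have minimal rank.

*Proof:* Replacing $A$ by $W^{1/2}AW^{-1/2}$ reduces the claim to $W=I$. Both maps are Z-transformations, and stability makes them order reflecting.

If $M$ were of trace type, $M(xx')$ would have rank at most one for all complex $x$ with $x'x=0$. In both cases this forces $Ax$ to be a multiple of $x$. The irreducible quadric $x'x=0$ would then lie in a single eigenspace of $A$. Since it spans $\mathbb C^n$, the matrix $A$ would be scalar. Hence Proposition II.6 applies. □

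To place Z matrices and maps of trace type in one statement, consider matrices $X_i\in\mathbb S^{n_i}$ subject to
$$X_i\succeq0,\qquad Q_i+M_i(X_i)-\sum_{j\ne i}\Phi_{ij}(X_j)\succeq0\qquad(i=1,\dots,p). \tag{15}$$
Here $M_i$ maps $\mathbb S^{n_i}$ to itself, and each linear map $\Phi_{ij}$ preserves positive semidefiniteness. Let $M$ denote the resulting map on block diagonal matrices. Exactness now refers to the total trace and the total rank, for all $Q_1,\dots,Q_p$.

Such inequalities describe covariance bounds for jump linear systems and for subsystems coupled through multiplicative noise. In discrete time, mean square stability makes $M$ and all $M_i$ order reflecting, by the Neumann series.

*Theorem III.2:* Suppose that $M$ and all $M_i$ are order reflecting. The following are equivalent.

1. $M$ is exact.
2. Whenever (15) is feasible, it has a solution $\tilde X$ with $\lambda(\tilde X_i)\le\lambda(X_i)$ for all $i$ and all solutions $X$.
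3. Each $M_i$ with $n_i\ge3$ is of trace type, and $\Phi_{ij}(X_j)=(\operatorname{tr}X_j)C_{ij}$ with $C_{ij}\succeq0$ for all $i\ne j$.

*Proof:* The implication 2) ⇒ 1) follows as before.

Assume 3). We adapt the meet argument of [10, Theorem II.2]. Let $\tilde X$ minimize the total trace, let $X$ be feasible, and put $t_j=\min\{\operatorname{tr}\tilde X_j,\operatorname{tr}X_j\}$. Both $\tilde X_i$ and $X_i$ belong to
$$\Big\{Z\succeq0: Q_i-\sum_{j\ne i}t_jC_{ij}+M_i(Z)\succeq0\Big\}.$$
This set has a spectrally least element $Z_i$, by Proposition II.7 if $n_i=2$ and by Lemma II.1 otherwise. Since $\operatorname{tr}Z_i\le t_i$ for all $i$, the tuple $(Z_1,\dots,Z_p)$ solves (15). Minimality of the total trace gives $\lambda(\tilde X_i)=\lambda(Z_i)\le\lambda(X_i)$, which is 2).

Assume 1). Take a trace minimizer and any other feasible matrix for the single inequality $Q_i+M_i(X_i)\succeq0$. Padded with zero blocks, both solve (15) when the other $Q_k$ are large. The first minimizes the total trace, because the $i$th block of every solution of (15) satisfies the single inequality. Hence $M_i$ is exact. If $n_i\ge3$, Lemmas II.2 and II.4 show that it is of trace type with $T$ invertible.

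Now fix $i\ne j$ and a nonzero $v\in\mathbb R^{n_i}$. We claim that $D:=\Phi_{ij}^*(vv')\succeq0$ is scalar. Let $w\in\mathbb R^{n_j}$ be nonzero, and put $K=M_j^*(ww')$.

Consider multipliers $Y$ with $y_1ww'$ in block $j$, with $y_2vv'$ in block $i$, and with zeros elsewhere. They form a compact set, since $Y\preceq(M^*)^{-1}(I)$. Choose one that maximizes $y_1+y_2$. Increasing $y_1$ can only decrease the blocks of $M^*(Y)$ other than the $j$th. The $j$th block of $I-M^*(Y)$ is therefore singular, and likewise the $i$th. So $G(Y)$ contains a nonzero vector $x$ in block $j$ and a nonzero vector $g$ in block $i$.

Lemma II.3, applied to $g$, gives $(s_1,s_2)\ne0$ such that
$$(y_1K-y_2D)x=x,\qquad(s_1K-s_2D)x=0.$$
The two coefficient pairs cannot be proportional. Hence $x$ is an eigenvector of both $K$ and $D$. Its eigenvalue for $K$ is positive, by the first equation.

If $n_j\ge3$, then $K=T'ww'T-(w'Cw)I$ with $C\succeq0$, so $x$ is parallel to $T'w$. As $w$ is arbitrary and $T$ is invertible, every nonzero vector is an eigenvector of $D$. If $n_j=2$, then $D$ commutes with $K$, and these matrices $K$ span $\mathbb S^2$. The case $n_j=1$ is trivial. In each case $D$ is scalar.

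Since $v$ was arbitrary, $\Phi_{ij}$ vanishes on traceless matrices. This gives 3), with $C_{ij}=\Phi_{ij}(I)/n_j$. □

When every $n_i=1$, condition 3) holds automatically, and we recover the least element theorem for nonsingular M-matrices. Larger blocks may influence one another only through their traces. Isotropic multiplicative noise produces couplings of this kind: if $\Xi$ has uncorrelated entries of zero mean and unit variance, the expectation of $F\Xi X\Xi'F'$ is $(\operatorname{tr}X)FF'$.

## IV. Concluding Remarks

For order reflecting maps with $n\ge3$, trace minimization finds the minimal rank for all constant terms exactly when the map is of trace type. In that case it minimizes all the eigenvalues as well. Thus the sign condition in [10] can be removed for a stable map of type $\mathcal Z$ and order at least three precisely when that map also has the form (3).

Three questions remain open. We have not classified the exact maps that are not order reflecting; these include every map sending positive semidefinite matrices to negative semidefinite ones. Nor have we classified the maps for which at least one trace minimizer always has minimal rank. Finally, we do not know whether a nonlinear convex objective can be exact for an order reflecting map when no weighted trace is.
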